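# On the approximate universality of $S_n$-equivariant $k$-body gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazi, Larocca and Cerezo showed that permutation-equivariant circuits on $n$ qubits are universal only if they contain $n$-body or $(n-1)$-body generators. We ask how far from universal $k$-body circuits are. We find that a bodyness independent of $n$ suffices for any fixed accuracy. Two-body gates already come within $\pi/12$, in operator norm, of every equivariant unitary. For $k$-body gates, the worst-case error over all targets and all system sizes is $1/(k^2\log k)$, up to powers of $\log\log k$. Random mixtures of circuits square this rate and can do no better. The logarithm has an arithmetic origin: polynomial phase patterns can imitate a much larger family of patterns built from roots of unity.

## I. Introduction

Few-body gates that respect a symmetry need not generate all unitaries that respect it [1,2]. For the symmetric group $S_n$ acting on $n$ qubits, Kazi, Larocca and Cerezo determined what is missing [3]. Two-body equivariant gates realize independent special unitaries in all total-spin sectors. However, $k$-body gates control only $\lfloor k/2\rfloor$ of the $\lfloor n/2\rfloor$ relative phases between the sectors. Exact universality therefore requires essentially $n$-body gates.

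A count of missing dimensions does not say how large an error they cause. The group generated by $k$-body gates is closed, so some targets lie at a positive distance from it. We ask: *how large is this distance, and what bodyness is needed to approximate every equivariant unitary to accuracy $\varepsilon$?*

The question takes a special form for $S_n$. The sectors have dimensions $1,3,5,\dots$ or $2,4,6,\dots$, so small sectors persist however large $n$ becomes. The resulting error neither grows nor disappears as $n\to\infty$.

To our knowledge, this distance has not been studied. The closest work is that of Kurganskiy [4], who computes exact unitary and mixed-unitary errors for $U(1)$ symmetry with $k=n-1$. There a single phase is missing, and the case of fixed bodyness is left open. Liu, Hulse and Marvian [5] express the design order of symmetric circuits as a shortest-vector problem for the lattice of phase constraints. Our question is the corresponding covering problem. Deliyannis and Marvian [6] remove the obstruction for $S_n$ with a bosonic ancilla, whereas we use no ancillas.

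We determine the worst-case error, uniformly in $n$, up to a factor $(\log\log k)^3$. It follows that accuracy $\varepsilon$ requires, and is achieved with, bodyness about $(\varepsilon\log(1/\varepsilon))^{-1/2}$. We also treat random mixtures of circuits, and show that the error falls exponentially once $k$ exceeds a constant times $\sqrt n$.

## II. Results

### A. Background: the dynamical Lie group and its distance from universality

Let $n,k\ge2$. By Schur–Weyl duality, an $S_n$-equivariant unitary has the form
$$U=\bigoplus_{m\in\mathcal M_n}I\otimes U_m,\qquad U_m\in\mathbb U(m),$$
where $\mathcal M_n=\{1\le m\le n+1: m\equiv n+1 \bmod 2\}$. Block $m$ has total spin $(m-1)/2$.

Let $\mathbb G_k$ be the group generated by the gates $e^{-i\theta H}$, where $H$ is any equivariant Hermitian operator whose Pauli strings have weight at most $k$. It includes the global phases. We use two results of Ref. [3] (Proposition 1 and Theorem 5 there).

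* The center of the equivariant Lie algebra is spanned by $iC_0,\dots,iC_{\lfloor n/2\rfloor}$, where $C_\mu$ is a nonzero combination of Pauli strings of weight exactly $2\mu$.
* For $2\le k\le n$, the operators $\sum X_j$, $\sum Y_j$ and the symmetrized $Z$-strings of weights $2,\dots,k$ generate the Lie algebra $\bigoplus_m\mathfrak{su}(m)\oplus\operatorname{span}_{\mathbb R}\{iC_1,\dots,iC_{\lfloor k/2\rfloor}\}$.

Let $d(U,V)\in[0,\pi]$ be the largest absolute eigenphase of $U^\dagger V$. Then $\|U-V\|=2\sin(d(U,V)/2)$.

**Definition 1 (Distance from universality).** We set
$$\Delta(n,k)=\sup_U\inf_{V\in\mathbb G_k}d(U,V),$$
$$\Delta_{\rm mix}(n,k)=\sup_U\inf\ \tfrac12\big\|U(\cdot)U^\dagger-\mathbb E\,V(\cdot)V^\dagger\big\|_\diamond .$$
Here $U$ ranges over all equivariant unitaries, and the second infimum is over distributions of $V\in\mathbb G_k$.

### B. Main results

We begin with an exact reduction. Write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$, and $\mathcal O_k$ for the odd real polynomials of degree at most $k+1$.

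**Proposition 1.** *An equivariant unitary $V$ lies in $\mathbb G_k$ if and only if some $P\in\mathcal O_k$ satisfies $\det V_m=e^{2\pi iP(m)}$ for all $m\in\mathcal M_n$. If $\det U_m=e^{2\pi i\alpha_m}$, then*
$$\inf_{V\in\mathbb G_k}d(U,V)=2\pi\inf_{P\in\mathcal O_k}\max_{m\in\mathcal M_n}\frac{\|\alpha_m-P(m)\|_{\mathbb T}}{m}.\tag{1}$$

The denominator arises from spreading a determinant error evenly over a block, as in Ref. [4]. In particular, block $m$ never contributes more than $\pi/m$. Interpolating on the $\lfloor k/2\rfloor+1$ smallest blocks gives the first estimate $\Delta(n,k)\le\pi/(k+2)$. Interpolation is wasteful even for two-body gates.

**Proposition 2.** *For every $n\ge4$, one has $\pi/32\le\Delta(n,2)\le\pi/12$.*

Our main result gives the true decay in $k$.

**Theorem 1.** *There are absolute constants $c,C,k_0>0$ such that, for $k\ge k_0$,*
$$c\,\frac{\log\log k}{k^2\log k}\le\Delta(n,k)\le C\,\frac{(\log\log k)^4}{k^2\log k}.$$
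*The upper bound holds for every $n$, and the lower bound for every $n\ge k^2\log k$.*

Thus about $k/2$ real parameters steer the phases of about $k^2\log k$ sectors. Since $\Delta$ is nonincreasing in $k$, we obtain the following answer to our question.

**Corollary 1.** *As $\varepsilon\to0$, the least $k$ such that $\Delta(n,k)\le\varepsilon$ for all $n$ is*
$$k(\varepsilon)=\frac{(\log\log(1/\varepsilon))^{\Theta(1)}}{\sqrt{\varepsilon\log(1/\varepsilon)}}.$$

Equation (1) also gives
$$\Delta(n,k)\le\Delta(n+2,k)\le\max\{\Delta(n,k),\,\pi/(n+3)\}.$$
Hence, for large $k$ and $n\ge k^2\log k$, the error depends on $n$ only through its parity.

Let us outline the proof of Theorem 1. The obstructions to approximating a sequence modulo one by a polynomial are integer polynomials with a zero of high order at $1$. The upper bound has three steps.

1. We show that every obstruction with moderate coefficients also vanishes to high order at many roots of unity $\zeta$. Forced vanishing of this kind is a known phenomenon [7–9]. We bound the multiplicities by a minimum principle for a Markov chain on the divisor graph. Its von Mangoldt weights resemble those used recently for primitive sets [10].
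2. A kernel proof of Kronecker's theorem, in the style of Ref. [11], then shows that polynomials imitate the sequences $\sum_\zeta R_\zeta(m)\zeta^m$ modulo one.
3. This larger space contains sharply peaked sequences, by a duality familiar from Ref. [12]. We use them to correct the blocks one at a time, with a randomized form of nearest-plane rounding [13].

The lower bound is a volume argument. Counting polynomials directly, as is done for symmetric torus polynomials in Ref. [14], leads to the scale $k^2\log k$. We gain a factor $\log\log k$ by first adjoining roots of unity.

Randomization often reduces a synthesis error quadratically [4,15]. Here that reduction is possible and essentially optimal.

**Theorem 2.** *In the same ranges of $n$ and $k$ as in Theorem 1,*
$$c\,\frac{(\log\log k)^2}{k^4\log^2k}\le\Delta_{\rm mix}(n,k)\le C\,\frac{(\log\log k)^8}{k^4\log^2k}.$$

Finally, the same tools show that the decay becomes exponential beyond $k\approx\sqrt n$.

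**Proposition 3.** *There are absolute constants $c,C>0$ such that, for $23\sqrt n\le k\le n/5$,*
$$\frac cn\,e^{-C(k^2/n)\log(n/k)}\le\Delta(n,k)\le\frac{C\sqrt{\log n}}{n}\,e^{-k^2/(256n)}.$$

All proofs are in the Supplemental Material.

## III. Discussion

The need for $n$-body gates found in Ref. [3] is specific to exact universality. At any fixed accuracy a constant bodyness suffices, even though the number of missing directions grows linearly with $n$. The obstruction nevertheless leaves an error floor, which neither depth nor randomization removes.

Reference [3] observes that $S_n$-equivariant and $\mathbb{SU}(2)$-equivariant circuits obey the same central constraints. The distance from universality also depends on the block dimensions, and these differ on the two sides of Schur–Weyl duality. The arithmetic behind Theorem 1 comes from the fact that, for $S_n$, they form an arithmetic progression.

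We have not determined the exact power of $\log\log k$. Our results also concern expressiveness only: we do not bound the rotation angles, and the Kronecker step is not an efficient algorithm. It would be interesting to know the best accuracy at bounded evolution time, and the rate for qudits.

## References

[1] I. Marvian, *Restrictions on realizable unitary operations imposed by symmetry and locality*, Nat. Phys. **18**, 283 (2022).

[2] I. Marvian, H. Liu and A. Hulse, *Rotationally-invariant circuits: universality with the exchange interaction and two ancilla qubits*, arXiv:2202.01963.

[3] S. Kazi, M. Larocca and M. Cerezo, *On the universality of $S_n$-equivariant $k$-body gates*, arXiv:2303.00728.

[4] I. Kurganskiy, *Exact diamond-norm limits for symmetry-restricted unitary and mixed-unitary channels*, arXiv:2612.39981.

[5] H. Liu, A. Hulse and I. Marvian, *Unitary designs from random symmetric quantum circuits*, arXiv:2408.14463.

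[6] P. Deliyannis and I. Marvian, *Permutation-invariant N-body gates via the Tavis–Cummings interaction*, arXiv:2506.03453.

[7] E. Bombieri and J. D. Vaaler, *Polynomials with low height and prescribed vanishing*, Progr. Math. **70**, 53 (1987).

[8] F. Amoroso, *Polynomials with prescribed vanishing at roots of unity*, Boll. Un. Mat. Ital. B (1995).

[9] P. Borwein and M. J. Mossinghoff, *Polynomials with height 1 and prescribed vanishing at 1*, Experiment. Math. **9**, 425 (2000).

[10] B. Alexeev et al., *Primitive sets and von Mangoldt chains: Erdős Problem #1196 and beyond*, preprint (2026).

[11] H. Bohr and B. Jessen, *One more proof of Kronecker's theorem*, J. London Math. Soc. **7**, 274 (1932).

[12] P. Borwein, T. Erdélyi and G. Kós, *Littlewood-type problems on $[0,1]$*, Proc. London Math. Soc. **79**, 22 (1999).

[13] L. Babai, Combinatorica **6**, 1 (1986); P. Klein, Proc. SODA, 937 (2000).

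[14] A. Bhrushundi, K. Hosseini, S. Lovett and S. Rao, *Torus polynomials: an algebraic approach to ACC lower bounds*, arXiv:1804.08176.

[15] E. Campbell, Phys. Rev. A **95**, 042306 (2017); M. B. Hastings, Quantum Inf. Comput. **17**, 488 (2017).

[16] T. M. Apostol, *Resultants of cyclotomic polynomials*, Proc. Amer. Math. Soc. **24**, 457 (1970).

---

# Supplemental Material

Note A fixes notation, and Notes B and C prove Propositions 1 and 2. Notes D and E prove the two halves of Theorem 1. Notes F and G prove Theorem 2 and Proposition 3.

## Supplementary Note A: Notation and preliminaries

Put $s=k+2$. In the proofs of Theorems 1 and 2, $s$ is sufficiently large and
$$L=\log s,\qquad \ell=\log L,\qquad Q=s/L^2,\qquad\lambda=6\ell.$$
All implied constants are absolute. The letter $p$ denotes a prime. We write $\varphi$, $\Lambda$ and $\Phi_q$ for Euler's function, the von Mangoldt function and the $q$th cyclotomic polynomial. Norms of polynomials are norms of their coefficient vectors.

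We use Mertens' estimates: $\sum_{d\le x}\Lambda(d)/d$ and $\sum_{p\le x}\log p/(p-1)$ both equal $\log x+O(1)$, and $\sum_{p\le x}1/p=\log\log x+O(1)$ for $x\ge2$. Splitting into the ranges $2^i<t\log p\le2^{i+1}$ gives
$$\sum_{p>e^{1/t}}p^{-1-t}=O(1)\qquad(0<t\le1).\tag{2}$$
We also use
$$D^\nu/\nu!\le t^{-\nu}e^{Dt}\qquad(D,t>0).\tag{3}$$
Recall that a Laurent polynomial $\sum a_jx^j$ vanishes to order at least $\nu$ at $\zeta\ne0$ if and only if $\sum_ja_jR(j)\zeta^j=0$ for every polynomial $R$ of degree less than $\nu$.

For functions on the integers $1\le q\le Q$, define the Markov generator
$$\mathcal Lv(q)=\sum_{d\le Q/q}\frac{\Lambda(d)}d\big(v(qd)-v(q)\big)+\sum_{d\mid q}\Lambda(d)\frac{d\,\varphi(q/d)}{\varphi(q)}\big(v(q/d)-v(q)\big).$$
Its rates satisfy detailed balance with respect to $\varpi(q)=\varphi(q)/q^2\le1/q$. Therefore
$$\mathcal E(v):=-\sum_q\varpi(q)v(q)\mathcal Lv(q)=\sum_{qd\le Q}\varpi(q)\frac{\Lambda(d)}d\big(v(q)-v(qd)\big)^2.\tag{4}$$

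For a nonzero $f\in\mathbb Z[x]$, let $\nu_q$ be the multiplicity of $\Phi_q$ in $f$. Set
$$v(q)=q\nu_q,\qquad h_q(f)=\frac1{\varphi(q)}\sum_{\Phi_q(\zeta)=0}\log\frac{|f^{(\nu_q)}(\zeta)|}{\nu_q!}.$$
The next inequality is used in both halves of Theorem 1.

**Lemma 1.** *There is an absolute constant $K$ such that, for all $q\le Q$,*
$$q\,h_q(f)\ge\mathcal Lv(q)+\big(\log(qQ)-K\big)v(q).$$

*Proof.* Put $B_q=\sum_{p\mid q}\log p/(p-1)$. The classical discriminant formula is
$$\log|\operatorname{disc}\Phi_q|=\varphi(q)(\log q-B_q).$$
For $r>q$, one has $\log|\operatorname{Res}(\Phi_q,\Phi_r)|=\varphi(q)\Lambda(r/q)$ if $q\mid r$, and $0$ otherwise [16].

Write $f=g\prod_{r\le Q}\Phi_r^{\nu_r}$ with $g\in\mathbb Z[x]$. At a root $\zeta$ of $\Phi_q$,
$$\frac{f^{(\nu_q)}(\zeta)}{\nu_q!}=g(\zeta)\,\Phi_q'(\zeta)^{\nu_q}\prod_{r\ne q}\Phi_r(\zeta)^{\nu_r}.$$
The product of $|g(\zeta)|$ over these roots is a positive integer. Hence
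$$q\,h_q(f)\ge(\log q-B_q)v(q)+\sum_{d\le Q/q}\frac{\Lambda(d)}dv(qd)+\sum_{d\mid q}\Lambda(d)\frac{d\,\varphi(q/d)}{\varphi(q)}v(q/d).$$

The weights in the first sum add up to $\log(Q/q)+O(1)$. For a power $d$ of $p$, the ratio $d\varphi(q/d)/\varphi(q)$ equals $1$ if $p\mid q/d$, and $p/(p-1)$ otherwise. So the weights in the second sum add up to $\log q+B_q$. The terms $B_q$ cancel, and the claim follows. ∎

## Supplementary Note B: Proof of Proposition 1

An equivariant operator of bodyness at most $k$ is orthogonal to every $C_\mu$ with $2\mu>k$. By the results quoted from Ref. [3], the Lie algebra of $\mathbb G_k$ is therefore
$$\bigoplus_m\mathfrak{su}(m)\oplus\operatorname{span}_{\mathbb R}\{iC_\mu:0\le2\mu\le\min(k,n)\}.$$

Let $J^2$ be the total-spin Casimir operator. The operator $(4J^2+1)^\mu$ is central, has bodyness at most $2\mu$, and equals $m^{2\mu}$ on block $m$. For $0\le 2\mu\le\min(k,n)$ these operators are linearly independent, so they have the same span as the corresponding $C_\mu$.

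Exponentiating, $\mathbb G_k$ consists of the unitaries with $V_m\in e^{2\pi iR(m^2)}\mathbb{SU}(m)$ for some real polynomial $R$ of degree at most $\lfloor k/2\rfloor$. This is the determinant condition with $P(m)=mR(m^2)$.

The $m$ eigenphases of $U_m^\dagger V_m$ add up to $2\pi(P(m)-\alpha_m)$ modulo $2\pi$. This proves "$\ge$" in Eq. (1). Conversely, given $P\in\mathcal O_k$ and real numbers $\theta_m\equiv P(m)-\alpha_m\pmod1$, the blocks
$$V_m=e^{2\pi i\theta_m/m}U_m\tag{5}$$
define an element of $\mathbb G_k$. Choosing each $|\theta_m|$ minimal proves "$\le$". ∎

## Supplementary Note C: Proof of Proposition 2

Every $P\in\mathcal O_2$ satisfies
$$P(5)-5P(3)+10P(1)=0,\qquad P(6)-4P(4)+5P(2)=0.$$
For even $n$, take $\alpha_5=1/2$ and all other $\alpha_m=0$. Equation (1) gives $\pi\le(5+15+10)\Delta$. For odd $n$, the choice $\alpha_6=1/2$ gives $\pi\le(6+16+10)\Delta$. This proves the lower bound.

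For the upper bound, measure errors in units of $\pi$. The error of block $m$ is the distance from $2P(m)/m$ to the grid $2(\alpha_m+\mathbb Z)/m$, and is at most $1/m$. The function $2P(m)/m$ is an arbitrary affine function of $m^2$. So the two smallest blocks, $m_0$ and $m_0+2$, can be matched exactly.

Suppose the blocks below $m$ have errors at most $\delta<1/m$. Let $T$ be the affine function with $T(m_0^2)=-1$ and $T((m-2)^2)=1$, and put
$$\tau=\frac{1/m-\delta}{1+T(m^2)}=\Big(\frac1m-\delta\Big)\frac{(m-2)^2-m_0^2}{2(m^2-m_0^2)}.$$
Adding $xT$ with $|x|\le\tau$ raises the earlier errors by at most $\tau$. For a suitable such $x$, the error of block $m$ is at most $1/m-\tau T(m^2)=\delta+\tau$. So the bound $\delta+\tau$ holds up to block $m$.

For even $n$, the bounds after $m=5,7,9,11$ are
$$\frac1{30},\quad\frac{17}{280},\quad\frac{91}{1200},\quad\frac{1601}{19800}.$$
For odd $n$, the bounds after $m=6,8,10$ are
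$$\frac1{32},\quad\frac9{160},\quad\frac{179}{2560}.$$
All are less than $1/12$, and the blocks $m\ge12$ need no adjustment. ∎

## Supplementary Note D: Proof of the upper bound in Theorem 1

We first construct a comparison function for $\mathcal L$.

**Lemma 2.** *There are a set $\mathcal Q$ of integers in $[1,\sqrt s]$ with $\sum_{q\in\mathcal Q}\varpi(q)\gg L/\ell$, and a function $\psi$ such that*
$$\psi(1)=1,\qquad \mathcal L\psi(q)\ge\lambda\psi(q)\ \ (1<q\le Q),\qquad\psi(q)\gg1/\ell\ \ (q\in\mathcal Q).$$

*Proof.* For $t\ge0$, put
$$F_t(q)=\prod_{p\mid q}(1-p^{-t}),\qquad A(t)=\sum_{p\le Q}\frac{p^{-t}\log p}{p-1}.$$
A downward move $q\to q/d$ changes $F_t$ only if $d$ is the full power of some $p$ in $q$. It then has rate at least $\log p$ and increases $F_t$ by $p^{-t}F_t(q/d)$. These moves together contribute at least $\partial_tF_t(q)$ to $\mathcal LF_t(q)$. An upward move by a power of $p$ decreases $F_t$ by at most $p^{-t}F_t(q)$. Thus
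$$\mathcal LF_t\ge\partial_tF_t-A(t)F_t .$$

Define
$$\gamma(t)=\exp\Big(-\lambda t-\sum_{p\le Q}\frac{1-p^{-t}}{p-1}\Big),\qquad\Psi(q)=\int_0^\infty\gamma(t)F_t(q)\,dt.$$
We have $\gamma'=-(\lambda+A)\gamma$, and $F_0(q)=0$ for $q>1$. Hence
$$(\mathcal L-\lambda)\Psi(q)\ge\int_0^\infty\partial_t\big(\gamma F_t(q)\big)\,dt=0\qquad(q>1).$$

For $0<t\le1$, the sum in the definition of $\gamma$ equals $\log(1+tL)+O(1)$. Indeed, the primes $p\le e^{1/t}$ contribute $O(1)$ because $1-p^{-t}\le t\log p$, and the remaining primes are handled by Mertens' estimate and Eq. (2). So $\gamma(t)\asymp e^{-\lambda t}/(1+tL)$ on $[0,1]$. Since the sum increases with $t$, we also have $\gamma(t)\ll e^{-\lambda t}/L$ for $t\ge1$. It follows that
$$\Psi(1)\ll\frac\ell L,\qquad\Psi(q)\ge F_{1/\ell}(q)\int_{1/\ell}^{2/\ell}\gamma(t)\,dt\gg\frac{F_{1/\ell}(q)}L.$$
Take $\psi=\Psi/\Psi(1)$. It remains to find a set $\mathcal Q$ of the required weight on which $F_{1/\ell}\gg1$.

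Form a random squarefree integer $q$ by including each prime $L<p\le s^{1/10}$ independently, with probability $\varpi(p)/(1+\varpi(p))\le1/p$. Each possible $q$ has probability $\varpi(q)/Y$, where $Y=\prod_p(1+\varpi(p))\asymp L/\ell$. By Mertens' estimates and Eq. (2),
$$\mathbb E\log q\le L/10+O(1),\qquad\mathbb E\sum_{p\mid q}p^{-1/\ell}=O(1).$$
By Markov's inequality, with probability at least $1/2$ we have both $q\le\sqrt s$ and $\sum_{p\mid q}p^{-1/\ell}\le K'$, for an absolute constant $K'$. Let $\mathcal Q$ be the set of these $q$. Each term $p^{-1/\ell}$ is at most $1/e$, so $F_{1/\ell}\ge e^{-2K'}$ on $\mathcal Q$. ∎

We now show that a zero at $1$ forces zeros at the roots of unity whose order lies in $\mathcal Q$.

**Lemma 3.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $f\in\mathbb Z[x]$ be nonzero, with $\deg f\le s^2L$, $\|f\|_1\le s^{20}$ and $\nu_1\ge s$. Then*
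$$\nu_q\ge\mu_q+1\quad\text{for all }q\in\mathcal Q,\qquad\text{where }\mu_q:=\Big\lfloor\frac{c_1s}{q\ell}\Big\rfloor.$$

*Proof.* Let $D=s^2L$. On the unit circle, $|f^{(\nu)}|/\nu!\le\|f\|_1D^\nu/\nu!$. Equation (3) with $t=Q/(qD)$ gives
$$q\,h_q(f)\le20qL+v(q)\log(qD/Q)+Q.$$
Combine this with Lemma 1. Since $\log(D/Q^2)=5\ell$, we get
$$\mathcal Lv(q)\le\lambda v(q)+21s/L\qquad(q\le Q).$$

The function $y=v+21s/L-s\psi$ therefore satisfies $y(1)\ge0$, and $\mathcal Ly(q)\le\lambda y(q)$ for $q>1$. At a negative minimum of $y$ we would have $\mathcal Ly\ge0>\lambda y$, a contradiction. So $y\ge0$.

On $\mathcal Q$ this gives $v(q)\ge s\psi(q)-21s/L\ge2c_1s/\ell$ for a suitable $c_1$. The claim follows because $q\le\sqrt s$ and $s$ is large. ∎

The next lemma turns multiplicities into approximations.

**Lemma 4.** *Let $N$ be a power of two. Let $Z$ be a finite subset of the unit circle, closed under conjugation, and let $\mu_\zeta=\mu_{\bar\zeta}\ge\log(2N+1)$ be integers. Assume that the arcs of half-length $\mu_\zeta/(2e^3N)$ centered at the points $\zeta\in Z$ do not overlap, and that*
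$$\beta:=\frac1{64N}\sum_{\zeta\in Z}\mu_\zeta^2\ge4.$$
*Put $\sigma=16e^{-\beta/2}/N$. For any real $\alpha_1,\dots,\alpha_N$, there are random reals $\xi_j$ and a random odd real sequence*
$$w(j)=\sum_{\zeta\in Z}R_\zeta(j)\zeta^j\quad(j\in\mathbb Z),\qquad\deg R_\zeta\le\mu_\zeta,\tag{6}$$
*taking finitely many values, such that for $1\le j\le N$,*
$$w(j)\equiv\alpha_j+\xi_j\pmod1,\qquad\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2\le j^2\sigma^2 .$$
*With positive probability, $|\xi_j|\le j\sigma\sqrt{2\log(4N)}$ for all these $j$.*

*Proof.* Let $W$ be the space of real sequences of the form (6) with the stricter bound $\deg R_\zeta<\mu_\zeta$.

*Peaked sequences.* Fix a power of two $M\le N$, and restrict $W$ to $\{0,\dots,2M\}$. The orthogonal complement consists of the real polynomials $f$ of degree at most $2M$ that vanish to order at least $\mu_\zeta$ at each $\zeta$.

Take such an $f$ with $\|f\|_2=1$. The $\mu$th derivative of $\theta\mapsto f(e^{i\theta})$ is bounded by $(2M)^\mu\sqrt{2N+1}$. On the arc around $\zeta$, Taylor's theorem with $\mu=\mu_\zeta$ gives
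$$|f|\le\sqrt{2N+1}\,\frac{(2M)^\mu}{\mu!}\Big(\frac\mu{2e^3N}\Big)^\mu\le\Big(\frac M{eN}\Big)^\mu.$$
Off the arcs, use $\log|f|\le|f|^2/2$. Jensen's inequality gives
$$\log|f(0)|\le\frac12-\frac{\sum_\zeta\mu_\zeta^2}{2\pi e^3N}\log\frac{eN}M .$$
Since $\pi e^3<64$, we conclude that $|f(0)|^2\le e\,(M/eN)^\beta$.

Let $\Pi$ be the projection onto the complement, and let $\mathbf e_0$ be the unit vector at position $0$. We have shown that
$$\eta:=\|\Pi\mathbf e_0\|_2^2\le e\,(M/eN)^\beta<1/20.$$
The vector $(\mathbf e_0-\Pi\mathbf e_0)/(1-\eta)$ is the restriction of some $b_M\in W$, and
$$b_M(0)=1,\qquad\sum_{i=1}^{2M}b_M(i)^2=\frac\eta{1-\eta}\le3\Big(\frac M{eN}\Big)^\beta<\frac14.$$

For $M/2<m\le M$, define
$$w_m(j)=\frac jm\cdot\frac{b_M(m-j)+b_M(m+j)}{1+b_M(2m)}.$$
This sequence is odd, has the form (6), and satisfies $w_m(m)=1$. For $1\le j<m$,
$$w_m(j)^2\le\frac{32j^2}{M^2}\big(b_M(m-j)^2+b_M(m+j)^2\big).$$
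Summing over $m$, and then over the powers of two $M\le N$, we obtain
$$\sum_{j<m\le N}w_m(j)^2\le j^2\sum_M\frac{192}{M^2}\Big(\frac M{eN}\Big)^\beta\le j^2\sigma^2.\tag{7}$$

*Rounding.* For $m=1,\dots,N$ in turn, choose $t_m\in(-1,1)$ at random with conditional mean zero, subject to
$$t_m\equiv\alpha_m-\sum_{i<m}t_iw_i(m)\pmod1.$$
Explicitly, if $x$ is the fractional part of the right side, take $t_m=x-1$ with probability $x$, and $t_m=x$ otherwise.

The sequence $w=\sum_mt_mw_m$ satisfies the required congruences with $\xi_j=\sum_{m>j}t_mw_m(j)$. Each $\xi_j$ is a sum of martingale differences with deterministic coefficients, so Eq. (7) gives the moment bounds. By Azuma's inequality,
$$\Pr\Big[|\xi_j|>j\sigma\sqrt{2\log(4N)}\Big]\le\frac1{2N}.$$
A union bound completes the proof. ∎

Let $Z$ consist of the roots of $\Phi_q$ for $q\in\mathcal Q$, with $\mu_\zeta=\mu_q$. Then $s^{1/3}\le\mu_\zeta\le s$, and
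$$\sum_\zeta\mu_\zeta^2=\sum_{q\in\mathcal Q}\varphi(q)\mu_q^2\gg\frac{s^2}{\ell^2}\sum_{q\in\mathcal Q}\varpi(q)\gg\frac{s^2L}{\ell^3}.$$
We may therefore choose a power of two
$$N\asymp s^2L/\ell^4\qquad\text{with}\qquad\beta\ge\ell .\tag{8}$$
For large $s$ we have $s^2\le N\le s^2L/2$. The arcs have half-length less than $1/s$, and distinct points of $Z$ are at angular distance at least $2\pi/s$. So Lemma 4 applies. It remains to replace $w$ by a polynomial.

**Lemma 5.** *With these choices, for every odd real sequence $w$ of the form (6), there is $P\in\mathcal O_k$ such that $\|P(j)-w(j)\|_{\mathbb T}\le2N^{-2}$ for $1\le j\le N$.*

*Proof.* Let $H=N^6$. Let $R(x)=\sum_{i<s}y_ix^i$, with the $y_i$ independent and uniform in $[0,1]$. Expand
$$\prod_{|j|\le N}\cos^{2H}\!\Big(\pi\big(\tfrac12w(j)-R(j)\big)\Big)=\sum_a\kappa_a\exp\Big(2\pi i\sum_ja_j\big(\tfrac12w(j)-R(j)\big)\Big).$$
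The sum is over integer vectors with $|a_j|\le H$. All $\kappa_a$ are nonnegative, and $\kappa_0\ge(2H+1)^{-(2N+1)}$.

A term has nonzero expectation only if $\sum_ja_jj^i=0$ for all $i<s$. For such an $a\ne0$, the polynomial $\sum_ja_jx^{j+N}$ satisfies the hypotheses of Lemma 3. It thus vanishes to order at least $\mu_\zeta+1$ at every $\zeta\in Z$, which implies $\sum_ja_jw(j)=0$. Every surviving term therefore equals $\kappa_a$, and the product is at least $\kappa_0$ for some choice of $R$.

If $\|\frac12w(j)-R(j)\|_{\mathbb T}>N^{-2}$ for some $j$, the product is at most $e^{-\pi^2H/N^4}=e^{-\pi^2N^2}<\kappa_0$. So this does not happen for the chosen $R$. Since $w$ is odd, $P(x)=R(x)-R(-x)$ has the required properties. ∎

Now take any target $U$, and set $\alpha_m=0$ for $m\notin\mathcal M_n$. By Eq. (8), $\sigma\sqrt{2\log(4N)}\le40/N$. Lemmas 4 and 5 give $P\in\mathcal O_k$ with
$$\|\alpha_m-P(m)\|_{\mathbb T}\le41m/N\qquad(1\le m\le N).$$
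For $m>N$ this inequality is trivial. Equation (1) yields $\Delta(n,k)\le82\pi/N\ll\ell^4/(s^2L)$ for every $n$. ∎

## Supplementary Note E: Proof of the lower bound in Theorem 1

We begin with a volume estimate that holds for every $s$.

**Lemma 6.** *Let $G=\prod_q\Phi_q^{\nu_q}$ have degree $D\le N/2$, with $\nu_1\ge s$. For any numbers $t_q>0$, put*
$$\Gamma=\sum_q\varphi(q)\nu_q\big(\nu_q\log(1/t_q)+3Nt_q-h_q(G)\big).$$
*Then there is $x\in\mathbb R^N$ such that every real polynomial $R$ of degree less than $s$ satisfies*
$$\frac1N\sum_{j=0}^{N-1}\|x_j-R(j)\|_{\mathbb T}^2\ge\frac1{36}e^{-2\Gamma/N}.$$

*Proof.* Let $W\subset\mathbb R^N$ be the solution space of the linear recurrence with characteristic polynomial $G$. It contains all the sequences $R(j)$. Since $G$ is monic and integral, an element of $W$ is integral exactly when its first $D$ entries are.

Let $B$ be the $N\times D$ matrix with columns $\big(\binom ji\zeta^{j-i}\big)_{0\le j<N}$, for $\Phi_q(\zeta)=0$ and $0\le i<\nu_q$. Let $B_0$ be its top $D\times D$ block. The columns of $BB_0^{-1}$ form a basis of the lattice $W\cap\mathbb Z^N$. Its covolume $\Omega\ge1$ therefore satisfies
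$$\Omega^2=\det(B^\dagger B)/|\det B_0|^2.$$

By the confluent Vandermonde formula, with a product over ordered pairs of distinct roots,
$$|\det B_0|^2=\prod_{\zeta\ne\zeta'}|\zeta-\zeta'|^{\nu_\zeta\nu_{\zeta'}}=\exp\Big(\sum_q\varphi(q)\nu_qh_q(G)\Big).$$
By Eq. (3), column $(\zeta,i)$ has squared norm at most $Nt_q^{-2i}e^{2Nt_q}$. The product of these bounds over $i<\nu_q$ is at most $t_q^{-\nu_q^2}e^{3Nt_q\nu_q}$. Hadamard's inequality now gives $\Omega^2\le e^\Gamma$.

The orthogonal projection of $\mathbb Z^N$ onto $W^\perp$ is a lattice of rank $r=N-D\ge N/2$ and covolume $1/\Omega$. Let $\delta\sqrt N$ be its covering radius, attained at a point $x$. An $r$-dimensional ball of that radius has volume at most $(\delta\sqrt{2\pi eN/r})^r\le(6\delta)^r$. Hence $(6\delta)^r\ge1/\Omega$, and so $6\delta\ge e^{-\Gamma/N}$. The distance from $x$ to $W+\mathbb Z^N$ is $\delta\sqrt N$, which proves the claim. ∎

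In the rest of this note, $N=\lfloor s^2L/\ell\rfloor$. Let $p_-(q)$ be the least prime factor of $q$, with the convention $p_-(1)=s$. For $q\le Q$, set
$$u(q)=\max\Big\{0,\frac{2\log\log p_-(q)}\ell-1\Big\},\qquad\nu_q=\Big\lfloor\frac{s\,u(q)}q\Big\rfloor,\qquad t_q=\frac Q{qN}.$$
Then $0\le u\le1$ and $\nu_1=s$. The polynomial $G=\prod_{q\le Q}\Phi_q^{\nu_q}$ has degree at most $sQ\le N/2$. Since $\log(N/Q^2)+K\le\lambda$, Lemma 1 and Eq. (4) give
$$\Gamma\le\lambda\sum_q\varpi(q)v(q)^2+3Q\sum_q\varpi(q)v(q)+\mathcal E(v).\tag{9}$$

For $2\le y\le Q$, Mertens' estimates give
$$\sum_{q\le Q,\ p_-(q)\ge y}\frac1q\le\prod_{y\le p\le Q}\Big(1-\frac1p\Big)^{-1}\ll\frac L{\log y}.\tag{10}$$
We have $0\le v\le s$, and $v(q)=0$ unless $\log p_-(q)>\sqrt L$. So the first two terms of Eq. (9) are $O(s^2\ell\sqrt L)$. Moreover, $|v-su|\le Q$, so
$$\mathcal E(v)\le2s^2\mathcal E(u)+O(Q^2L^2).$$

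Let $d$ be a power of $p$. Then $u(qd)=u(q)$ unless $p<p_-(q)$, and in that case
$$|u(q)-u(qd)|\le\frac2\ell\log\frac{\log p_-(q)}{\log p}.$$
Grouping the primes according to $2^{-i-1}<\log p/\log y\le2^{-i}$ gives
$$\sum_{p<y}\frac{\log p}{p-1}\Big(\log\frac{\log y}{\log p}\Big)^2\ll\sum_{i\ge0}2^{-i}(i+1)^2\log y\ll\log y .$$
Apply this with $y=p_-(q)$. Then sort the integers $q$ by their least prime factor and use Eq. (10):
$$\mathcal E(u)\ll\frac1{\ell^2}\sum_{q\le Q}\frac{\log p_-(q)}q\ll\frac1{\ell^2}\Big(L+\sum_{p\le Q}\frac{\log p}p\cdot\frac L{\log p}\Big)\ll\frac L\ell.$$
Altogether, $\Gamma\ll s^2L/\ell\ll N$.

If $n\ge k^2\log k$, then $\mathcal M_n$ has at least $N$ elements. Its $N$ smallest elements are $m_j=m_0+2j\le2N$, for $0\le j<N$. Choose a target $U$ with $\alpha_{m_j}=x_j$, where $x$ is given by Lemma 6. For $P\in\mathcal O_k$, the polynomial $j\mapsto P(m_0+2j)$ has degree less than $s$. Hence there is an absolute constant $c_2>0$ such that
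$$\frac1N\sum_{j<N}\|\alpha_{m_j}-P(m_j)\|_{\mathbb T}^2\ge c_2\qquad\text{for all }P\in\mathcal O_k.\tag{11}$$
Equation (1) gives $\Delta(n,k)\ge\pi\sqrt{c_2}/N\gg\ell/(s^2L)$. ∎

## Supplementary Note F: Proof of Theorem 2

*Upper bound.* Take $N$ as in Eq. (8). Draw $w$ as in Lemma 4, and let $P$ be given by Lemma 5. Choose $\theta_m\equiv P(m)-\alpha_m\pmod1$ as follows. For $m\le N$, take $|\theta_m-\xi_m|\le2N^{-2}$. For $m>N$, take $\theta_m\in(-1,1)$ at random with conditional mean zero. Then, uniformly in $m$,
$$\big|\mathbb E(\theta_m/m)\big|=O(N^{-2}),\qquad\mathbb E(\theta_m/m)^2=O(N^{-2}).$$

Equation (5) defines a random $V=(I+X)U\in\mathbb G_k$, where $X$ equals $e^{2\pi i\theta_m/m}-1$ on block $m$. By Taylor's theorem, both $\|\mathbb EX\|$ and $\|\mathbb EX^\dagger X\|$ are $O(N^{-2})$. For every state $\rho$ of the qubits and a reference system,
$$\big\|\mathbb E(I+X)\rho(I+X)^\dagger-\rho\big\|_1\le2\|\mathbb EX\|+\|\mathbb EX^\dagger X\|.$$
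Hence $\Delta_{\rm mix}(n,k)\ll N^{-2}\ll\ell^8/(s^4L^2)$.

*Lower bound.* Take $N$ and $U$ as in Eq. (11). Let $\rho$ be the uniform mixture of the maximally mixed states on the sectors $m_0,\dots,m_{N-1}$.

Let $V\in\mathbb G_k$ have determinant polynomial $P$. By Cauchy–Schwarz, the mean square of the eigenphases of $U_m^\dagger V_m$ is at least $(2\pi\|\alpha_m-P(m)\|_{\mathbb T}/m)^2$. Using $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, together with $m_j\le2N$ and Eq. (11), we get
$$\operatorname{Re}\operatorname{Tr}[\rho\,U^\dagger V]\le1-2c_2/N^2 .$$
Since $\mathbb G_k$ contains the global phases, the same bound holds for $|\operatorname{Tr}[\rho\,U^\dagger V]|$.

Let $|\chi\rangle$ purify $\rho$, and test the output by projecting onto $U|\chi\rangle$. The target passes with certainty, while any mixture of circuits passes with probability at most $1-2c_2/N^2$. Thus $\Delta_{\rm mix}(n,k)\ge2c_2/N^2\gg\ell^2/(s^4L^2)$. ∎

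## Supplementary Note G: Proof of Proposition 3

For the upper bound, apply Lemma 4 with $Z=\{1\}$, $\mu_1=k+1$, and a power of two $N\in(n,2n]$. Then $\beta\ge k^2/(128n)>4$, and the sequence $w$ is itself in $\mathcal O_k$. Equation (1) gives
$$\Delta(n,k)\le2\pi\sigma\sqrt{2\log(4N)}\ll\frac{\sqrt{\log n}}n\,e^{-k^2/(256n)}.$$

For the lower bound, apply Lemma 6 with $G=(x-1)^s$, $N=|\mathcal M_n|\ge2s$ and $t_1=s/N$. Here $h_1(G)=0$, so $\Gamma=s^2(\log(N/s)+3)$. Choosing the target as in Note E gives
$$\Delta(n,k)\ge\frac{\pi}{6N}\,e^{-\Gamma/N},$$
which is the stated bound. ∎
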